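# Exact Max-Min Scheduling in Polynomial Time for Bounded-Degree Wireless Networks with Random Gateways

Claude

*Autonomous unpublished manuscript*

Abstract—**Optimal scheduling under co-channel interference is NP-hard, yet Wang and Bohacek found it easy on realistic mesh networks with thousands of nodes. This paper proves that randomness in the gateways alone makes max-min scheduling tractable. Take any connected network with bounded degree, boundedly many interferers per link, bounded rates and demands, and least-hop forest routing. Let the gateways be drawn at random, or be planned within a bounded distance of every node and then fail independently with any small fixed probability. Then an exactly optimal schedule can be computed in polynomial time with high probability. In the plane, with bounded density and interference range, the expected time is nearly linear. On general bounded-degree networks the contrast is sharp: without failures, or with the proportional fair objective, constant-factor approximation is intractable. Two further results include routing. For Poisson networks with untruncated SINR interference, a fixed hop limit and a small SNR guard, the exact joint optimum over routes, schedules, and finitely many powers and rates is found in time $n^{1+o(1)}$ with high probability. For unrestricted routing in the bounded planar model with random gateways, relative error $1/n$ is reached in quasi-polynomial time with high probability.**

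## I. Introduction

The throughput of a multihop wireless network is the value of a linear program with one variable for each set of links that can transmit together. Solving this program is NP-hard [2], [3]. Wang and Bohacek [1] nevertheless handled networks with 2048 nodes by column generation. They questioned whether hard instances occur in actual networks, and they attributed their success to the maximum weighted independent set (MWIS) problem being easy on the conflict graphs that arise.

Existing theory does not account for such results. Exact polynomial algorithms need special structure, such as no co-channel interference [4], a perfect or claw-free conflict graph [5], [6], or structured rates [7]. Approximation schemes exist for geometric protocol models [8], but their cost is exponential in a power of the inverse error. General exact methods [1], [9], [10] have no polynomial guarantee. Ricardo, de Rezende and Barbosa [10] single out scalable exact computation in the SINR model as an open issue.

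This paper gives exact polynomial-time algorithms that need no special structure in the conflicts. There are four results.

- **Arbitrary topology, random gateways (Theorem 1).** With bounded degrees, rates and demands, and least-hop forest routing, exact max-min scheduling takes polynomial time with high probability. An adversary may design the network and its conflicts, including multi-conflicts. This is a smoothed analysis in the spirit of [16], where the perturbation can be as mild as rare gateway outages.
- **The objective matters (Theorem 6).** In the same model, MWIS and proportional fair scheduling are hard to approximate within any prescribed constant, for a suitable degree bound. Thus the two objectives of [1] differ in complexity, and max-min scheduling can be easy where MWIS is hard.
- **Untruncated SINR (Theorem 7).** On Poisson networks of any fixed density, with a fixed hop limit and a small SNR guard, the joint routing, scheduling, power and rate problem is solved exactly in almost linear time with high probability. Powers and rates come from finite sets.
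- **Unrestricted routing (Theorem 8).** In the plane, with bounded density and range and with random gateways, relative error $1/n$ is attained in quasi-polynomial time with high probability.

The common mechanism is that randomness creates small, scattered bottlenecks that are much more heavily loaded than a typical neighborhood. These can be solved exhaustively, and all other traffic fits around them.

The closest earlier work is of two kinds. Molle et al. [11] and Gomes [12] studied localized bottlenecks in mesh networks. In particular, [12] observes that the bottleneck usually lies near a gateway, and derives bounds for general graphs and formulas for grids. Müller [13] and McDiarmid and Müller [14] showed that the chromatic number of a sparse random geometric graph is governed by its densest small regions. That setting corresponds to single-hop traffic with unit-disk conflicts. Theorem 1 requires neither geometry nor a random topology, and Theorem 7 obtains exact localization although every transmitter disturbs every receiver.

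Several tools are borrowed. Solving logarithmic-size components exhaustively goes back to Beck [15], and setting aside lightly loaded vertices is standard in graph coloring. Shifted grids come from [17], and the gap amplification comes from [18]. The exponential cutoff behind Theorem 8 is modeled on Agmon's estimates [19].

Section II sets up the model. Section III treats fixed routes, and Section IV adds routing. Section V discusses limitations. The proofs are collected in the Appendix.

## II. System Model and Problem Formulation

A *network* is a connected graph $G$ on $n$ nodes, of maximum degree at most $D$, together with a list of conflicts. Each edge gives two directed links. A *conflict* is a set of two or more links. An *assignment* is a set of links, and it is *feasible* if it contains no conflict.

Two links are *neighbors* if they belong to a common conflict, and this relation defines the *conflict graph*. Each link has at most $D$ neighbors. The set $N[x]$ consists of link $x$ and its neighbors. The set of nodes within $r$ hops of $v$ is $B(v,r)$, so $|B(v,r)|\le (D+1)^r$.

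A network is *geometric* if its nodes are given as points in the plane, each cell of the unit grid holds at most $D$ nodes, and the endpoints of each link and of each conflict form a set of diameter at most 1. After rescaling, this covers every planar model with bounded density and bounded range.

Some nodes are *gateways* and the others are *routers*. Link $x$ has rate $R_x\in\{1,\dots,M\}$, and router $v$ has demand $d_v\in\{1,\dots,M\}$. In a *least-hop forest*, each router is fed by a parent that is one hop closer to the set of gateways. A forest link $x$ needs airtime $a_x$, equal to the total demand routed over it divided by $R_x$. Other links have $a_x=0$.

For a set $C$ of links, the shortest schedule that supplies these airtimes has length

$$T(C)=\min\Big\{\sum_S t_S:\ \sum_{S\ni x}t_S\ge a_x\ \ (x\in C),\ \ t\ge0\Big\},\tag{1}$$

where $S$ ranges over the feasible subsets of $C$. Let $T^*$ be this value for the set of all forest links. If $f_v$ denotes the data rate delivered to $v$, then the largest achievable value of $\min_v f_v/d_v$ is $1/T^*$. This is the max-min problem of [1]. A schedule is output as a list of activity intervals for each link.

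The gateways are the only random element. Fix $0<p\le 1/2$ and an integer $\rho\ge0$. Each node $v$ is a gateway independently with probability $p_v$, where

$$p_v\le 1-p\ \text{ for all } v,\qquad \text{every } B(v,\rho) \text{ contains a node } u \text{ with } p_u\ge p.\tag{2}$$

Uniformly random gateways satisfy (2) with $\rho=0$. Any planned set of sites within $\rho$ hops of every node also satisfies (2), if each site fails with probability $p$. Put $\kappa=p/(D+1)^{2\rho}$.

The parameters $D,M,p,\rho$ are constants. If no gateway is drawn, the throughput is zero and there is nothing to compute.

## III. Optimal Scheduling

### A. Introduction

The main result concerns Algorithm 1 below, which solves (1) only on certain sets of links called clusters.

**Theorem 1:** Algorithm 1 always returns an optimal schedule. For every network and every gateway distribution satisfying (2), the following hold, even if the rates, demands and least-hop forest are chosen after the gateways are known.

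1. With probability $1-O(n^{-2})$, every cluster has at most $6(D+1)\kappa^{-1}\ln n$ links, and the running time is $n^{O(D/\kappa)}$.
2. If the network is geometric, the expected running time is $n(\log n)^{O(1)}$.

Section VI-B contains the proof. Its main step shows that large gateway-free balls form only small connected groups in any graph of bounded degree, however unevenly the balls grow and however much they overlap.

### B. Algorithm to Maximize the Throughput

**Algorithm 1** Exact Max-Min Scheduling

1. Compute the airtimes $a_x$, and set $\tau=\max_x a_x$.
2. Let the *core* be the set of forest links $x$ with $\sum_{y\in N[x]}a_y\ge\tau$. Its connected components in the conflict graph are the *clusters*.
3. Solve (1) on each cluster, and trim the solution so that each link is active for exactly $a_x$. Start all these schedules at time 0.
4. Color the remaining forest links with $D+1$ colors so that neighbors differ. One color at a time, give each link $x$ the earliest $a_x$ units of time in which no previously scheduled neighbor is active.

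The algorithm does not use $p$ or $\rho$.

**Lemma 2:** Algorithm 1 returns a feasible schedule of length $\max_C T(C)=T^*$, where $C$ ranges over the clusters. Every optimal vector of Lagrange multipliers for the full problem vanishes outside the core.

**Lemma 3:** For a set of $m$ links, a basic optimal solution of (1) can be found in time $2^{O(m)}(\log n)^{O(1)}$. In a geometric network, time $2^{O(\sqrt m)}(\log n)^{O(1)}$ suffices.

Both lemmas are proved in Section VI-A.

### C. Accounting for Distant Interferers

Far-field interference can be absorbed into an arbitrarily small allowance in the noise level $\mathcal N$.

**Corollary 4:** Consider a connected planar network with bounded density and link length, in which each node uses at most one link at a time. Suppose the power received at distance $r\ge1$ is $O(r^{-\alpha})$ with $\alpha>2$. Fix $\delta>0$, and suppose each link alone meets its SINR threshold at noise $(1+\delta)\mathcal N$. Take gateways, rates, demands and routes as in Theorem 1. In expected time $n(\log n)^{O(1)}$, one can find a schedule that meets all SINR constraints at noise $\mathcal N$ and is no longer than the optimal schedule at noise $(1+\delta)\mathcal N$.

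Indeed, the total power received from beyond some constant distance is at most $\delta\mathcal N$. Ignore those interferers, use noise $(1+\delta)\mathcal N$, and apply Theorem 1 to the resulting geometric network.

**Remark 5:** The column generation method of [1] may be used in Step 3. On a cluster of $O(\log n)$ links, both its iteration count and the cost of exhaustive pricing are polynomial in $n$. No claim is made about running that method on the whole network.

### D. Limits of Tractability

Theorem 1 depends on both the randomness and the objective. Proportional fair scheduling maximizes $\sum_v\log f_v$, or equivalently the geometric mean of the router rates.

**Theorem 6:** For every $c>1$ and rational $p\in(0,1/2]$, there is a $D$ for which the following hold, even when $G$ is a path and $M=1$.

1. With fixed gateways, and every node within one hop of a gateway, approximating $T^*$ within a factor $c$ is NP-hard.
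2. Let $p_v=p$ for all $v$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time algorithm approximates the optimal geometric mean rate within a factor $c$ with probability at least $2/3$ on every network. The same is true for the largest size of a feasible assignment of forest links.

The proof is in Section VI-C. The conflicts used there are not geometric.

## IV. Joint Routing and Scheduling

### A. Exact Optimization in the SINR Model

This subsection uses a different model, with no bound on degrees or interference range. Nodes form a Poisson process of fixed intensity in a square of area $n$. Each is a gateway independently with fixed probability $p\in(0,1)$. The gain at distance $r$ is $r^{-\alpha}$, with $\alpha>2$.

There is a finite set of transmit powers, the largest being 1. There are finitely many thresholds $1\le\beta_1<\beta_2<\cdots$, with rational rates $1=R_1<R_2<\cdots$. A link $x$ consists of a transmitter $u_x$, a receiver $v_x$, a power $P_x$ and a threshold $\beta_x$ such that

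$$P_x|u_x-v_x|^{-\alpha}\ge(1+\varepsilon)\beta_x\mathcal N .$$

Here $\varepsilon>0$ is the *guard*. The unit of length is chosen so that $(1+\varepsilon)\beta_1\mathcal N=1$, and hence links have length at most 1. An assignment $S$ is feasible if its links share no node and each $x\in S$ has nonnegative *slack*

$$\sigma_x(S)=\frac{P_x|u_x-v_x|^{-\alpha}}{\beta_x}-\mathcal N-\sum_{y\in S\setminus\{x\}}P_y|u_y-v_x|^{-\alpha}.\tag{3}$$

Fix a hop limit $K\ge1$. A *client* is a router that can be reached from a gateway in at most $K$ links. Each client must receive one unit of data, which may be split arbitrarily among such paths. Let $T^*$ now be the minimum schedule length over all these choices. Real arithmetic, including evaluation of the gains, has unit cost.

**Theorem 7:** Suppose that

$$K<2+\big(\beta_1(1+1/\varepsilon)\big)^{1/\alpha}.\tag{4}$$

There is an algorithm that always returns optimal routes and an optimal schedule, and that runs in time $n^{1+o(1)}$ with probability $1-o(1)$. Moreover, $T^*/(K\ln n/\ln\ln n)\to1$ in probability.

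Condition (4) always holds for $K\le3$, and it holds for any $K$ once the guard is small enough. For example, $\alpha=4$, $\beta_1=10$ and $\varepsilon=0.1$ allow $K=5$.

The difficulty is that a bottleneck may be busy at all times, so any other transmission might spoil its optimal schedule. The proof, in Section VI-D, shows that the worst bottlenecks use only one link at a time for most of the schedule. Their slack then protects them from the rest of the network.

### B. Unrestricted Routes

Return to the model of Section II, but allow arbitrary multipath routing. Airtimes $a$ meet the demands if every router $v$ satisfies

$$\phi_v(a):=\sum_{x\text{ into }v}R_xa_x-\sum_{x\text{ out of }v}R_xa_x\ \ge\ d_v.\tag{5}$$

Let $J^*$ be the least length of a schedule whose airtimes satisfy (5). For this problem the result is approximate.

**Theorem 8:** Let the network be geometric, let the gateways satisfy (2), and let $1/n\le\delta\le1/2$. With probability $1-o(1)$, a schedule that satisfies (5) and has length at most $J^*/(1-\delta)$ can be computed in time

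$$n\exp\Big(O\big(\sqrt{\ln n}\,(\ln\ln n)^2\ln(1/\delta)\big)\Big).$$

Thus error $\exp(-(\ln n)^{0.49})$ takes time $n^{1+o(1)}$, and error $1/n$ takes quasi-polynomial time. The proof is in Section VI-E.

## V. Conclusions

With bounded degrees, rates and demands, and least-hop forest routing, a small amount of randomness in the gateways makes exact max-min scheduling polynomial with high probability. The optimal multipliers are supported on clusters of logarithmic size, so no large MWIS problem has to be solved.

The results are asymptotic and their constants are large, so they do not predict the timings in [1]. Outages also change the optimum: Theorem 1 solves the network as it stands after the outages, not the planned one. Exact optimization with unrestricted routes remains open, as does removing the guard or condition (4) from Theorem 7.

## VI. Appendix

### A. Proof of Lemmas 2 and 3

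*Proof of Lemma 2:* The links of a conflict are mutual neighbors, so no conflict meets two clusters. Step 3 therefore gives a feasible schedule of length $T=\max_CT(C)\le T^*$. A link with $a_x=\tau$ belongs to the core, so $T\ge\tau$.

A forest link $x$ outside the core has $\sum_{y\in N[x]}a_y<\tau$. Step 4 therefore places it inside $[0,\tau)$. It is never active together with a neighbor, so feasibility is preserved. Hence $T=T^*$.

These inequalities are strict, so the same construction works if the airtime of one such $x$ is raised by a small $\eta>0$. For any optimal multiplier vector $\mu$, weak duality gives $T^*\ge T^*+\eta\mu_x$. Thus $\mu_x=0$. ■

*Proof of Lemma 3:* The first bound follows by writing out (1) in full.

For the second, we use the following result [5, Ch. 6]. A rational linear program with a separation oracle can be solved, together with a basic optimal solution of its dual, using polynomially many oracle calls and bit operations. The dual of (1) has constraints $\mu\ge0$ and $\sum_{x\in S}\mu_x\le1$ for feasible $S$. It therefore suffices to find a feasible assignment of maximum weight.

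Place each link in the cell of its transmitter, so that each cell has at most $D^2$ links. Let $s=\lceil\sqrt m\rceil$. Some residue class of columns modulo $s$ holds at most $\sqrt m$ links. Try every feasible subset of these links.

The other links lie in vertical strips of width less than $s$. No conflict meets two strips, and each conflict lies within two consecutive rows. Each row of a strip has at most $2^{D^2s}$ states. Dynamic programming over the nonempty rows now finds the maximum in $2^{O(\sqrt m)}$ arithmetic operations. ■

### B. Proof of Theorem 1

**Lemma 9:** Let $r\ge\rho$, and let $Y$ be a union of balls of radius $r$. Then $Y$ is gateway-free with probability at most $e^{-\kappa|Y|}$.

*Proof:* Let $y\in B(w,r)\subseteq Y$. Move from $y$ toward $w$ along a shortest path for $\rho$ hops, stopping if $w$ is reached. The resulting node $y'$ has $B(y',\rho)\subseteq Y$. So every node of $Y$ is within $2\rho$ hops of some $u\in Y$ with $p_u\ge p$. There are at least $|Y|/(D+1)^{2\rho}$ such nodes $u$. ■

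Define a graph $\Gamma$ on the nodes as follows. Two distinct nodes are adjacent if they are adjacent in $G$, or if a link into one and a link into the other are within distance 3 in the conflict graph. The graph $\Gamma$ does not depend on the gateways, and its degree is at most a constant $\Delta=\Delta(D)$.

Let $X$ be the union of all gateway-free balls $B(w,h)$. Let $Y(u)$ be the component of $u$ in $\Gamma[X]$, taken to be empty if $u\notin X$.

**Lemma 10:** There is an $h=h(D,p,\rho)$ such that, for all $n>h$, all nodes $u$ and all $m\ge1$,

$$\Pr(|Y(u)|=m)\le e^{-\kappa m/2}.$$

*Proof:* Take $h=s^2\ge\rho$, where $s\ge5$ is a large integer. Call a set $Y$ *admissible* if it has $m$ nodes, contains $u$, is connected in $\Gamma$, and is a union of balls of radius $h$. Balls are connected in $\Gamma$, so $Y(u)$ is admissible whenever it has $m$ nodes. By Lemma 9, it suffices to show that there are at most $e^{\kappa m/2}$ admissible sets. We do this by giving each a short description.

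Fix an admissible $Y$. Since $G$ is connected, a ball of radius $k\le h$ has at least $k+1$ nodes. In particular $m>h$. Let $W=\{w:B(w,h)\subseteq Y\}$, so that $Y$ is the set of nodes within $h$ hops of $W$.

Among the $s$ layers at distance $k=h-s+1,\dots,h$ from $W$, choose one with at most $m/s$ nodes. Let $A$ be the set of nodes within $k$ hops of $W$. Then $Y$ is the set of nodes within $h-k$ hops of $A$. Thus $A$ and $k$ determine $Y$.

Each component of $G[A]$ contains a ball of radius $k$, and so has at least $h/2$ nodes. The number $q$ of components is therefore at most $2m/h$.

Join each node of $Y$ to $A$ by a shortest path in $G$. This path lies in $Y$ and has at most $s$ nodes. Label the node by the component where its path ends. Call two labels adjacent if an edge of $\Gamma[Y]$ joins nodes carrying them. This graph on the labels is connected, and each edge of a spanning tree gives a walk in $\Gamma[Y]$, with at most $2s$ nodes, between two components.

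Add these $q-1$ walks and the path of $u$ to $A$, and call the resulting set $Z\subseteq Y$. *Mark* all nodes on these walks and on this path, and all nodes of layer $k$. The number of marked nodes is at most

$$2sq+m/s\le5m/s.$$

An unmarked node of $Z$ is at distance less than $k$ from $W$, so it and all its $G$-neighbors lie in $A$.

Now run a breadth-first search from $u$, breaking ties by a fixed order on the nodes. From an unmarked node, go to all its $G$-neighbors. From a marked node, go to all its $\Gamma$-neighbors in $Z$. The search stays in $Z$, and it can follow every edge of $G[A]$ and of the added walks and path. It therefore visits exactly $Z$.

Consequently $A$ and $k$ can be recovered from three items:

- the value of $k$;
- the positions of the marked nodes in the search order;
- for each marked node, its set of $\Gamma$-neighbors in $Z$ and whether it belongs to $A$.

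The number of such descriptions is at most

$$s\,2^{5(\Delta+1)m/s}\sum_{j\le5m/s}\binom mj\ \le\ s\Big(\frac{2^{\Delta+1}es}{5}\Big)^{5m/s}.$$

Since $m>s^2$, we have $s\le e^{m/s}$. The bound is thus $\exp(O(m(\Delta+\ln s)/s))$. This is at most $e^{\kappa m/2}$ when $s$ is large in terms of $\Delta$ and $\kappa$. ■

*Proof of Theorem 1:* Optimality is Lemma 2. Take $h$ from Lemma 10, assume $n>h$, and set $\tau_0=M(D+1)^{h+1}+1$.

*Some link is heavily loaded.* Put $r=M\tau_0$. A greedy choice gives at least $n/(D+1)^{2r}$ disjoint balls of radius $r$. By (2), each is gateway-free with probability at least $p^{(D+1)^r}$, independently of the others. The event $E$ that one of them is gateway-free therefore has probability $1-e^{-\Omega(n)}$.

On $E$, the route to the center of that ball has more than $r$ links. Its first link carries the demand of every router on the route. Hence $\tau\ge r/M=\tau_0$.

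*Clusters are small.* Assume $E$. Each core link $x$ has some $f(x)\in N[x]$ with $a_{f(x)}>M(D+1)^h$. The subtree rooted at the receiver $v$ of $f(x)$ then has more than $(D+1)^h$ nodes. So it contains a node $w$ exactly $h$ levels below $v$. Because the forest is least-hop, $w$ is more than $h$ hops from every gateway. Thus $v\in B(w,h)\subseteq X$.

If $x$ and $x'$ are neighboring core links, then $f(x)$ and $f(x')$ are within distance 3 in the conflict graph. So for each cluster $C$, the receivers of the links $f(x)$, $x\in C$, lie in a single component $Y$ of $\Gamma[X]$. Each node receives at most one forest link. The clusters associated with $Y$ therefore have at most $(D+1)|Y|$ links in total.

By Lemma 10 and a union bound over $u$, every such $Y$ has at most $6\kappa^{-1}\ln n$ nodes, except with probability $O(n^{-2})$. This event and $E$ depend only on the gateways.

*Running time.* In Step 4, the intervals of $x$ depend only on links within distance $D+1$ of $x$ in the conflict graph. There are boundedly many such links. The work for $x$ is thus polynomial in $\log n$ and in the size of the largest cluster they meet, if any. Charge it to that cluster. A cluster $C$ is charged $O(|C|)$ times. Together with Lemma 3, this proves part 1.

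In a geometric network, on $E$, the total time is at most

$$(\log n)^{O(1)}\sum_u2^{O(\sqrt{|Y(u)|})}.$$

Each term of the sum has bounded expectation by Lemma 10. Off $E$, the time is $2^{O(\sqrt n)}$, which contributes $O(1)$ to the expectation. This proves part 2. ■

### C. Proof of Theorem 6

The first step is a standard gap amplification.

**Lemma 11:** For every $C$ there are constants $q$ and $D_0$ for which the following is NP-hard. Given an $n$-vertex graph $H$ of degree at most $D_0$, distinguish the case (Yes) that $H$ is $q$-colorable from the case (No) that its independent sets have size at most $n/(Cq)$.

*Proof:* For some $\eta>0$, it is NP-hard to distinguish 3-colorable 5-regular graphs $F$ from those in which every 3-coloring leaves at least an $\eta$ fraction of the edges monochromatic [20].

Let $F'$ be the Cartesian product of $F$ with a triangle. In the first case $F'$ is 3-colorable. An independent set of $F'$ is a proper partial 3-coloring of $F$. In the second case it must omit at least an $\eta/2$ fraction of the vertices of $F$, so its density in $F'$ is at most $\theta=(1-\eta/2)/3$.

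Choose $\xi>0$ with $\theta+\xi<1/3$. On the vertices of $F'$, construct in polynomial time a regular multigraph of constant degree whose nontrivial normalized eigenvalues have modulus at most $\xi$ [21, Ch. 21]. For any sets $I_1,\dots,I_j$ of density at most $\theta$, the fraction of its $j$-vertex walks that lie in $I_1\times\cdots\times I_j$ is at most $(\theta+\xi)^{j-1}$ [18], [22, Sec. 3].

Let the vertices of $H$ be the $j$-vertex walks. Two are adjacent if, at some position, their vertices are adjacent in $F'$. For fixed $j$ the degree of $H$ is bounded.

In the first case $H$ is $3^j$-colorable. In the second, an independent set of $H$ projects at each position to an independent set of $F'$, so its density is at most $(\theta+\xi)^{j-1}$. Take $q=3^j$ with $j$ large. ■

*Proof of Theorem 6:* Let $G$ be a path through the vertices of $H$ in any order, and assume $n$ is large. Two links conflict if they share a node or if their receivers are adjacent in $H$. We may take $D=2D_0+5$.

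In the No case, a feasible assignment has at most $n/(Cq)$ links. In the Yes case, the links split into $4q$ feasible assignments, according to direction, parity of position, and color of the receiver.

For part 1, make the nodes in odd positions gateways. There are at least $n/4$ forest links, each with airtime 1. So $T^*\le4q$ in the Yes case, and $T^*\ge Cq/4$ in the No case.

For part 2, let $\ell_v$ be the size of the maximal run of consecutive routers containing $v$, with $\ell_v=0$ for a gateway. Then $\mathbb E\,\ell_v\le2/p$. By the Markov and Chernoff bounds, with probability at least $0.94$ there is a gateway, there are at least $n/4$ routers, and $\sum_v\ell_v\le40n/p$. Assume these events.

In the Yes case, give the $4q$ assignments equal time. Each link carries flows of only one run, so the rates $f_v=1/(4q\ell_v)$ are achievable. By the inequality of arithmetic and geometric means, their geometric mean is at least $p/(640q)$. Also, some feasible assignment has at least $n/(16q)$ forest links.

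In the No case, $f_v$ is at most the fraction of time that the forest link into $v$ is active. Hence $\sum_vf_v\le n/(Cq)$, and the geometric mean is at most $4/(Cq)$.

For $C>2560c^2/p$, each of these gaps exceeds $c^2$. This proves part 1. An algorithm as in part 2 would decide the problem of Lemma 11 with probability at least $0.6$. ■

### D. Proof of Theorem 7

Put $\Lambda=\ln n/\ln\ln n$. For fixed $\theta>0$, a region of bounded area contains at least $\theta\Lambda$ nodes with probability at most $n^{-\theta+o(1)}$.

For a set $U$ of clients, let $T(U)\le T^*$ be the optimal length when only $U$ is served. We always discard surplus flow and surplus airtime. Each client then accounts for at most $K$ units of airtime, on links whose endpoints are within distance $K$ of it.

*1) Constants.* Since $\alpha>2$, there is a constant $w>2$ such that every assignment whose transmitters are pairwise at least $w$ apart is feasible. Indeed, the interference at each receiver is then $O(w^{-\alpha})$, while a link alone has slack at least $\varepsilon\mathcal N$.

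Take the 100 square grids of side $100w$ with offsets $(jw,jw)$, $0\le j<100$. A *window* is a square of one of these grids, enlarged by $K$ on every side. Only the $O(n)$ windows that meet the deployment square are considered. A window is *dense* if it has more than $0.9\Lambda$ nodes. Set

$$r_0=3(100w+2K),\qquad g=2K+w,\qquad r_1=r_0+101g.$$

The *disc* of a window has the same center and radius $r_1+K$.

*2) Typical events.* Each of the following has probability $1-o(1)$.

- (E1) Every disc has at most $1.01\Lambda$ nodes.
- (E2) There are at most $n^{0.11}$ dense windows, and any two disjoint ones have centers at least $n^{0.39}$ apart.
- (E3) In the disc of each dense window, every feasible assignment has all slacks at least $n^{-0.2}$.
- (E4) Some dense window contains a set $U$ of clients with $T(U)\ge0.99K\Lambda$.

Event (E1) follows from a union bound. For (E2), the expected number of dense windows is at most $n^{0.1+o(1)}$. By independence, the expected number of offending pairs is at most $n^{1+0.78-1.8+o(1)}=o(1)$.

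For (E3), condition on a given disc having $k$ nodes, where $0.9\Lambda<k\le1.01\Lambda$. Their positions are independent and have bounded density. An expression of the form (3) is specified by the link $x$ and by the power, possibly zero, of each other node. There are $2^{O(\Lambda)}=n^{o(1)}$ such expressions.

Fix one expression and all positions except $u_x$. The interference term is now fixed. For the slack to lie in $[0,\eta]$, the quantity $|u_x-v_x|^{-\alpha}$ must lie in an interval of length $O(\eta)$ whose left end is at least $\mathcal N$. This confines $u_x$ to an annulus of area $O(\eta)$. Take $\eta=n^{-0.2}$ and sum over expressions and discs. The probability that (E1) holds and (E3) fails is at most $n^{0.1-0.2+o(1)}$.

For (E4), take a small constant $\gamma>0$. Let $Q_0,\dots,Q_K$ be discs of radius $\gamma/4$ whose centers are spaced $1-\gamma$ apart along a line. Consider this pattern:

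- each of $Q_0,\dots,Q_{K-1}$ has one node, and $Q_K$ has $k=\lceil0.99\Lambda\rceil$ nodes;
- of these, only the node in $Q_0$ is a gateway;
- no other node lies within distance 1 of the discs.

At a given location the pattern has probability at least $c_0^k/k!=n^{-0.99+o(1)}$, for a constant $c_0>0$. There are $\Omega(n)$ disjoint locations, so the pattern occurs with probability $1-o(1)$.

The nodes of $Q_K$ are clients, and every permitted path to one of them uses exactly one hop from each $Q_{i-1}$ to $Q_i$. For small $\gamma$, these hops admit only full power and rate 1.

Two hop links with equal or consecutive indices share a node. If $j\ge i+2$, the transmitter of hop $j$ is within distance $K-2$ of the receiver of hop $i$. When both are active, the slack of hop $i$ is at most

$$(1-2\gamma)^{-\alpha}/\beta_1-\mathcal N-(K-2)^{-\alpha}.$$

As $\gamma\to0$, this tends to $1/(\beta_1(1+1/\varepsilon))-(K-2)^{-\alpha}$, which is negative by (4). So for small $\gamma$ no two hop links can be active together, and serving $Q_K$ takes time at least $Kk$. Finally, $Q_K$ lies inside a window, and that window is dense. This proves (E4).

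From now on, assume (E1)–(E4) and that $n$ is large.

*3) Bottlenecks.* Choose a maximal family of pairwise disjoint dense windows, and let $z$ range over their centers. Every dense window lies within distance $r_0$ of some $z$.

By (E1), one of the 101 annuli of width $g$ between radii $r_0$ and $r_1$ around $z$ has at most $0.01\Lambda$ nodes. Let $r_z$ be its outer radius, and let $U_z$ be the set of clients within distance $r_z$ of $z$. Solve each $U_z$ exactly, and put $T=\max_zT(U_z)$. By (E1) and (E4),

$$0.99K\Lambda\le T\le1.01K\Lambda.\tag{6}$$

Clearly $T\le T^*$. It remains to serve all clients within time $T$.

*4) Quiet time.* Let $A_z\le1.01K\Lambda$ be the total airtime in the optimal solution for $U_z$. Running its links one at a time takes time $A_z$. A convex combination of this serial schedule and the optimal one has length $\min\{T,A_z\}$ and no idle time. In it, the time during which two or more links are active is at most

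$$A_z-\min\{T,A_z\}\le0.02K\Lambda.$$

Pad this schedule to length $T$ with idle time.

Call an instant *quiet* if at most one link is active and any active link has its transmitter within distance $r_z-K-w$ of $z$. A link whose transmitter is farther out serves only clients in the chosen annulus. Such links have total airtime at most $0.01K\Lambda$. By (6), the quiet time is therefore at least $0.96K\Lambda$.

Reorder each schedule so that its quiet time comes first, and run the schedules for all $z$ in parallel.

*5) The other clients.* Route each remaining client along any permitted path. Every transmitter on these paths is farther than $r_z-K$ from each $z$.

In any grid square, the transmitters on these paths need total airtime at most $0.9K\Lambda$. This is because all clients that they serve lie in the square's window, and a dense window has no remaining clients.

Use one phase for each of the 100 grids. In a phase, disable the links whose transmitters lie in the half-open strips of width $w$ along the left and bottom sides of their square. Each square runs its other links one at a time, giving each $1/98$ of its required airtime. A link is disabled in at most two phases, so all demands are met. The phases take total time at most

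$$\tfrac{100}{98}\cdot0.9K\Lambda<0.92K\Lambda.$$

Start the phases at time 0, so that they fall inside the quiet time of every $z$. While they run, all active transmitters in the network are pairwise at least $w$ apart. The assignments are therefore feasible.

Afterwards only the bottleneck schedules are active. By (E1) and (E2), the interference that a link receives from other bottlenecks is

$$O(n^{0.11}\Lambda\,n^{-0.39\alpha})=o(n^{-0.2}).$$

By (E3), its slack absorbs this. Hence $T^*=T$. In (E1) and (E4), the deviation $0.01$ can be replaced by any smaller positive constant, which gives the stated limit for $T^*$.

*6) Running time.* Since $\beta_1\ge1$ and $\mathcal N>0$, a receiver can decode only its strictly strongest transmitter. A feasible assignment is thus determined by stating, for each node, whether it is idle, transmits at a given power, or receives at a given rate.

Each disc therefore has $n^{o(1)}$ feasible assignments and $O(\Lambda^{K+1})$ permitted paths. Its linear program can be written out and solved in time $n^{o(1)}$. By (E1), all other steps take total time $n^{1+o(1)}$.

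The construction used only (E1)–(E3) and (6), which can be checked within the same time. If a check fails, or if $n$ is below a fixed constant, solve the full linear program instead. ■

### E. Proof of Theorem 8

For a set $U$ of routers, let $J(U)\le J^*$ be the optimal length when (5) is imposed only on $U$. Only links incident to $U$ are needed. The exponentially large family of constraints in the dual of this program is the same as for (1). So the proof of Lemma 3 applies to it as well.

*1) A lower bound.* Let $g=\lfloor(\ln n)^{1/3}\rfloor$, and consider the $g$ diagonal integer shifts of a grid of side $g$. A *rim* node is one that lies in an outermost cell of its square. For some shift there are at most $4n/g$ rim nodes.

For this shift, squares in which more than an $8/g$ fraction of the nodes are rim nodes contain at most $n/2$ nodes in total. So there are at least $n/(2Dg^2)$ other nonempty squares. Each is gateway-free independently with probability at least $p^{Dg^2}=n^{-o(1)}$. With probability $1-o(1)$, one of them is gateway-free.

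If that square has $m$ nodes, then at least $m$ units of data must enter it over at most $8Dm/g$ links. Hence

$$J^*\ge g/(8DM).\tag{7}$$

*2) The reduced problem.* Let $\ell=\lceil8\kappa^{-1}\ln\ln n\rceil$, and let $Z$ be the set of nodes more than $\ell$ hops from every gateway. By Lemma 9, each node is in $Z$ with probability at most $(\ln n)^{-8}$.

Put $\gamma=1/(2C\ell^2)$, where the integer $C=C(D,M)\ge1$ is fixed in step 4. Round $\delta$ down to a power of 2. Let $W$ be the least integer with $\delta(1+\gamma)^{W-2}\ge1$. Then

$$\ell\le W=O\big((\ln\ln n)^2\ln(1/\delta)\big).$$

Let $s(v)$ be the distance, counted in cells in the maximum norm, from the cell of $v$ to the nearest cell that meets $Z$. It is infinite if $Z$ is empty. Let $U$ be the set of routers with $s(v)<W$.

Group the cells into blocks of side $W$, and call a block *bad* if it meets $Z$. For large $n$, this has probability at most $DW^2(\ln n)^{-8}\le(\ln n)^{-5}$. It depends only on the gateways in the block and the eight blocks around it.

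Join two blocks if their indices differ by at most 3 in each coordinate. This graph has degree 48, so at most $(48e)^m$ connected sets of $m$ blocks contain a given block. Each such set has at least $m/9$ blocks whose $3\times3$ neighborhoods are disjoint. The probability that some connected set of $m=\lceil\ln n\rceil$ blocks is entirely bad is therefore at most

$$n(48e)^m(\ln n)^{-5m/9}=o(1).$$

Every router in $U$ lies in or next to a bad block. Two routers are within distance 1 if they share a link or have neighboring incident links. Thus, with probability $1-o(1)$, the program for $J(U)$ splits into independent parts with $O(W^2\ln n)$ links each. All the parts can be solved in time $n\,2^{O(W\sqrt{\ln n})}$.

*3) Fading out the reduced solution.* Set

$$T=\max\{J(U),1/\gamma\}/(1-\delta).$$

By (7), $T\le J^*/(1-\delta)$ for large $n$. Stretch the reduced solution by $1/(1-\delta)$ and pad it to length $T$. Its airtimes $a$ satisfy $\phi_v(a)\ge d_v/(1-\delta)$ for $v\in U$. Define

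$$F(v)=\min\big\{1,\ \delta(1+\gamma)^{\max\{s(v)-1,\,0\}}\big\},$$

and let $F(x)$ be the value of $F$ at the transmitter of $x$. At two nodes within distance 1, the values of $F$ differ by a factor of at most $1+\gamma$.

Cut $[0,T)$ at the $O(W)$ distinct times $F(x)T$. Run a proportionally shortened copy of the padded schedule in each piece, and silence each link $x$ on $[0,F(x)T)$. The result is feasible and has airtimes $a'_x=(1-F(x))a_x$.

Let $e_v=\max\{0,d_v-\phi_v(a')\}$ be the unmet demand at router $v$. There are three cases.

- If $v\in Z$, then $F=\delta$ on all links incident to $v$, so $e_v=0$.
- If $v\notin U$, then $F=1$ at $v$ and on all incident links, so $e_v=d_v\le MF(v)$.
- Otherwise, each of the at most $2D$ incident links has $|F(x)-F(v)|\le\gamma F(v)$ and $R_xa_x\le MT$. Hence $\phi_v(a')\ge(1-F(v))d_v-2DM\gamma TF(v)$.

Since $\gamma T\ge1$, in every case

$$e_v\le(2D+1)M\gamma TF(v).\tag{8}$$

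*4) Supplying the unmet demand.* A router with $e_v>0$ is not in $Z$, so it has a path of at most $\ell$ links from a gateway. Send $e_v$ along this path, and let $b_x$ be the total extra airtime that link $x$ needs.

At most $D(2\ell+1)^2$ routers use a given link $x$. Each of them has $F(v)\le(1+\gamma)^\ell F(x)\le3F(x)$. By (8), there is an integer $C$ depending only on $D$ and $M$ such that

$$\sum_{y\in N[x]}b_y\le C\ell^2\gamma\,TF(x)=TF(x)/2.$$

Every $y\in N[x]$ has $F(y)\ge F(x)/2$. So all links of $N[x]$ are silent on $[0,F(x)T/2)$ in the schedule of step 3.

Take the links in any order. Place the extra airtime of $x$ inside $[0,F(x)T/2)$, avoiding the extra airtime already given to its neighbors. The last inequality guarantees that there is room. The final schedule is feasible, satisfies (5), and has length $T$.

If the links are taken one color at a time, as in Algorithm 1, steps 3 and 4 cost $n(\log n)^{O(1)}$. The time bound therefore comes from step 2. ■
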